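# Closing Octagons with Near-Linear Amortised Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** Incremental closure algorithms for octagons over $n$ variables are compared by counting their min operations, and the counts are quadratic. We ask how much arithmetic is really needed. For runs that start from the unconstrained octagon and keep polynomially many matrices, we give a Las Vegas algorithm for incremental closure, strong closure and integer closure that uses $O(n\log^5 n)$ expected amortised arithmetic operations, comparisons included. Each entry is held as a sum of two stored numbers. Join, widening and inclusion then need no arithmetic. The count excludes bookkeeping, which is quasi-polynomial, or polynomial if $O(n^{1+\varepsilon})$ operations are allowed. Over the reals, $\Omega(n)$ amortised operations are necessary in this representation, and in every representation once join, forget and inclusion are admitted. We also give two variants with near-quadratic bookkeeping.

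## 1 Introduction

Counting operations serves two purposes. It ranks the algorithms that we have, and it raises the question of how many operations the problem itself demands. For sorting, the two answers nearly coincide. For the octagon domain [16], the first has been refined down to constant factors, but the second does not seem to have been sought.

An octagon is a conjunction of constraints $\pm x_i\pm x_j\le d$, stored as a difference bound matrix (DBM). Incremental closure restores the normal form of a DBM after one constraint has been added. Chawdhary, Robbins and King [6] measure their algorithms by the number of binary min operations, obtaining $8n^2+4n$ for closure and $20n^2-4n$ for strong closure. They distinguish operations in the underlying number system from operations on indices, and with good reason: over exact rationals, handling the numbers dominated their running times. Their compact DBMs [5,6] therefore hold pointers into a cache of numbers.

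Suppose we take this distinction to its conclusion and charge only for operations on numbers. How many are needed per constraint? One constraint can change $\Theta(n^2)$ entries, and each entry appears to need its own comparison to decide whether it changes. For an isolated call, quadratically many comparisons are indeed needed (Example 3.1). An analyser, however, has built its DBMs itself. We show that it can learn enough along the way to settle all these comparisons, as each constraint arrives, with a near-linear amortised number of operations.

### 1.1 Contributions

All bounds concern runs that start from the unconstrained octagon.

- We give a Las Vegas algorithm that maintains $K$ DBMs under the usual domain operations with $O(n\log^5(nK))$ expected amortised arithmetic operations each (Theorem 5.1). Its bookkeeping is quasi-polynomial. A parameter gives polynomial bookkeeping at the price of a factor $n^{\varepsilon}$ in arithmetic.
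- We prove two $\Omega(n)$ amortised lower bounds over the reals. The first is for incremental closure alone, when entries are held as sums of two stored numbers (Theorem 6.1). The second assumes nothing about the representation, but also uses join, forget and inclusion (Theorem 6.2).
- We give a deterministic incremental closure with $O(n^{5/3}\log n)$ arithmetic and $O(n^2\log n)$ bookkeeping, both amortised (Proposition 7.1).
- For rationals of at most $L$ bits, we give a Monte Carlo algorithm whose whole running time per operation is $n^2+nL$ up to logarithmic factors, in place of $n^2L$ (Theorem 7.1).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops the comparison procedure, which Section 5 applies to octagons. Section 6 gives the lower bounds, Section 7 reduces the bookkeeping and Section 8 concludes. Proofs are in the appendix, except that of Lemma 4.4, which carries the main idea.

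## 2 Related Work

Octagons are due to Miné [16]. Bagnara, Hill and Zaffanella [3] obtain strong and tight closure by one pass after shortest paths. Our starting point is the hoisted incremental algorithm of [6]. Decomposition [19] and sparse representations [9] avoid work when many variables are unrelated. We make no such assumption.

For shortest paths, the gap between arithmetic and bookkeeping was discovered by Fredman [8], who showed that $O(n^{5/2})$ comparisons and additions suffice for a min-plus product. Kane, Lovett and Moran [10] determine the signs of polynomially many short sums of $D$ numbers with a near-linear number of queries in $D$. This brings Fredman's exponent down to 2. Lemma 4.3 is their result, with weaker logarithms, and is reproved only to account for additions and bookkeeping. The running time of the static problem has recently become truly subcubic [1].

The method of [10] needs its numbers at the outset, and pays for every number that its questions mention. The questions raised by one new constraint mention all the old entries, so applying it directly gains nothing. One can combine it with the logarithmic method of Bentley and Saxe [4] to keep each entry as an unevaluated minimum of logarithmically many candidates. That makes single entries cheap to read, but it does not reveal which entries have changed, and an inclusion test still evaluates them all. Our contribution is to resolve every comparison on arrival. We know of no earlier near-linear bound for this task. In a similar spirit, Larsen and Williams [15] gave a subquadratic cell-probe bound for online Boolean matrix-vector products.

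We borrow several other tools: the sampling argument of Karger, Klein and Tarjan [12], the girth argument behind greedy spanners [2], and the approximation of ratios by additions and comparisons, as used by Pettie and Ramachandran [18]. The lower bounds adapt cell sampling [17] and component counting [7]. Theorem 7.1 uses Karp–Rabin fingerprints [14], and the cost of exact rationals in shortest paths was studied in [11]. The lower bounds of [13] for algorithms that only compare path lengths do not apply here, since we compare alternating sums.

## 3 Preliminaries

### 3.1 The Domain and its Operations

Let $n\ge2$. Put $x'_{2i}=x_i$ and $x'_{2i+1}=-x_i$, and let $\bar\imath=i\ \mathrm{xor}\ 1$. A DBM $\mathbf m$ is a $2n\times2n$ matrix whose entry $\mathbf m_{ij}$, a number or $\infty$, bounds $x'_i-x'_j$. The unconstrained DBM $\top$ has zero diagonal and $\infty$ elsewhere.

To add $x'_a-x'_b\le d$ to a closed, coherent DBM, the hoisted algorithm of [6] computes

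$$
\begin{aligned}
p_i&=\min(\mathbf m_{ia}+d,\ \mathbf m_{i\bar b}+2d+\mathbf m_{\bar aa}),\\
q_i&=\min(\mathbf m_{i\bar b}+d,\ \mathbf m_{ia}+2d+\mathbf m_{b\bar b}),\\
\mathbf m'_{ij}&=\min(\mathbf m_{ij},\ p_i+\mathbf m_{bj},\ q_i+\mathbf m_{\bar aj}).
\end{aligned}\tag{1}
$$

The strong closure is then

$$
\mathbf m''_{ij}=\min(\mathbf m'_{ij},\ h_i+h_{\bar\jmath}),\qquad h_i=\mathbf m'_{i\bar\imath}/2. \tag{2}
$$

Over the integers, rounding $h_i$ down gives the tight closure. A negative diagonal entry signals unsatisfiability [3,6]. Our algorithms evaluate exactly these formulae, so we need no further theory of closure.

**Definition 3.1** A *run* acts on $K$ registers, each initially $\top$. It is a sequence of operations of the following kinds, each completed before the next is revealed.

- *Closure steps:* formula (1), formula (2), both in succession, or a Floyd–Warshall pivot $\min(\mathbf m_{ij},\mathbf m_{ik}+\mathbf m_{kj})$ for one $k$.
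- *Assignments* $x:=\pm y+d$ and $x:=d$. These overwrite the two rows and two columns of $x$, each new entry being computed in $O(1)$ operations.
- *Pointwise operations:* copy, join (maximum), meet (minimum), the inclusion test $\mathbf m\le\mathbf m'$, widening (keep $\mathbf m_{ij}$ if $\mathbf m'_{ij}\le\mathbf m_{ij}$, otherwise write $\infty$), and forget (reset the rows and columns of a variable to those of $\top$).

Closure from scratch, as needed after a meet, is $2n+1$ closure steps.

### 3.2 The Cost Model

Numbers are drawn from $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. An algorithm receives $0$ and the constants of the run. It can use them only through *arithmetic operations*: addition, subtraction, halving (rounded down over $\mathbb Z$) and three-way comparison. A binary min is one comparison.

Everything else is *bookkeeping*. This covers indices, pointers, the symbol $\infty$, and any calculation on the outcomes of past comparisons. A Las Vegas algorithm is always correct, and only its cost is random.

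**Example 3.1** Consider the constraints $x_i-y_j\le M_{ij}$, $x_i-a\le0$ and $b-y_j\le0$ for $1\le i,j\le r$. Their DBM is strongly closed. Adding $a-b\le0$ changes $M_{ij}$ exactly when $M_{ij}>0$. There are $2^{r^2}$ possible patterns of change. An algorithm that has not seen $M$ before thus needs $\Omega(r^2)$ comparisons to identify the pattern.

### 3.3 High-level Overview

**Definition 3.2** A *sheet* is a pair $(u,v)$ of vectors of length $2n$, whose components are numbers or $\infty$. Its value at position $(i,j)$ is $u_i+v_j$.

We store a DBM as a table that names a sheet at each position. Reading an entry costs one addition. Formula (1) introduces two sheets and formula (2) a third, and their vectors take $O(n)$ operations to compute. What remains is to compare a new sheet with the old ones at all $4n^2$ positions.

View positions as edges between rows and columns. The alternating sum of a sheet around a cycle is zero. Hence the alternating sum of "old value minus new value" around a cycle does not depend on the new sheet, and such sums can be put in order before it arrives. On arrival we evaluate a sparse sample of edges, and deal with the others through the short cycles that they form with the sample.

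## 4 Incremental Comparison

### 4.1 Sampling and Approximation

Let $E$ be a finite set of *items*, each with a value whose sign we want. Order the items by absolute value, breaking ties by a fixed numbering. The algorithm does not know this order.

Suppose we have a relation "$F$ spans $e$" between subsets and items which is preserved when $F$ grows. It has *rank at most $\rho$* if every sequence of items, none of which is spanned by the set of earlier ones, has length at most $\rho$.

Signs will be decided in *rounds*. Let $U$ be the set of undecided items. If $|U|\le2\rho$, evaluate them all and stop. Otherwise sample each independently with probability $2\rho/|U|$, and abandon the round if the sample has more than $8\rho$ items. Call an item *covered* if it is spanned by the sampled items that precede it in the order.

**Lemma 4.1** *Suppose the rank is at most $\rho$, and each round that is not abandoned decides every covered item. Then the expected number of rounds is $O(\log(2|E|))$.*

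The sampled values are approximated relative to one another.

**Lemma 4.2** *Given $s$ numbers, $O(s\log 2s)$ arithmetic operations suffice to sort them as $|y_1|\le\dots\le|y_s|$ and to achieve the following. For any $l$ and any rationals $\alpha_1,\dots,\alpha_l\in[-1,1]$, polynomial bookkeeping yields a rational $\theta$ such that*

$$
|\theta|\le\sum_{k\le l}|\alpha_k|\qquad\text{and}\qquad\Big|\sum_{k\le l}\alpha_ky_k-\theta\,|y_l|\Big|\le\frac{|y_l|}{8}.
$$

### 4.2 Classical Sign Determination

**Definition 4.1** A list of numbers $\xi_1,\dots,\xi_D$ is *$w$-known* if the sign of $\sum_k h_k\xi_k$ has been tabulated for every integer vector $h$ with $\|h\|_1\le w$.

**Lemma 4.3** (after [10]) *For $D,w\ge2$, a list of $D$ numbers can be made $w$-known by a Las Vegas algorithm with expected $O(Dw(w+\log D)\log^2(Dw))$ arithmetic operations and $D^{O(w)}$ bookkeeping.*

### 4.3 Online Sign Determination

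Let $E$ be the edge set of a bipartite multigraph on $2n$ rows and $2n$ columns, with a weight $M_e$ on each edge. Given vectors $u$ and $v$, the *residual* of an edge $e$ from row $i$ to column $j$ is $R_e=M_e-u_i-v_j$.

**Example 4.1** On a cycle of four edges,

$$
R_{ij}=(M_{ij}-M_{ij'}+M_{i'j'}-M_{i'j})+(R_{ij'}-R_{i'j'}+R_{i'j}).
$$

The first bracket involves only old numbers. If $|R_{ij}|$ is the largest of the four absolute residuals, a rough estimate of the second bracket determines the sign of $R_{ij}$. There are few rough estimates, so many edges share one, and those edges can be decided together by binary search on their first brackets.

**Lemma 4.4** *Let $\kappa\ge2$ be an integer, and suppose each weight $M_e$ is given as a sum of at most two members of an $8\kappa$-known list. For any $u$ and $v$, a Las Vegas algorithm finds the signs of all residuals with expected*

$$
O\big(\kappa^2\,n^{1+1/\kappa}\log^2(n|E|)\big)
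$$

*arithmetic operations. Its expected bookkeeping is polynomial in $n$, $|E|$ and $\kappa$, given the table of signs.*

*Proof.* The items are the edges and their values are the residuals. Say that $F$ spans $e$ if $F$ contains a path of at most $2\kappa-1$ edges between the ends of $e$.

A sequence in which no edge is spanned by earlier ones contains no cycle of length at most $2\kappa$, since the last edge of such a cycle would be spanned. In particular it has no parallel edges. By the Moore bound, a graph on $V$ vertices without such cycles has at most $V^{1+1/\kappa}+V$ edges. So the rank is at most $\rho=\lceil2(4n)^{1+1/\kappa}\rceil$.

A round proceeds in three stages.

*Stage 1: evaluate the sample.* Compute the sampled residuals and apply Lemma 4.2. Number the sampled edges $f_1,\dots,f_s$ in the order of Section 4.1.

*Stage 2: classify the edges.* This stage is bookkeeping. For each undecided edge $e$ that the sample spans, find the least $l$ such that $\{f_1,\dots,f_l\}$ spans $e$. Choose a witnessing simple path $e_1,\dots,e_t$ from the row $i$ of $e$ to its column $j$. Then $t$ is odd, and the alternating sum of the sheet $(u,v)$ along the path telescopes to $u_i+v_j$. Therefore

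$$
R_e=c_e+P_e,\qquad c_e=M_e-\sum_{k=1}^t(-1)^{k+1}M_{e_k},\qquad P_e=\sum_{k=1}^t(-1)^{k+1}R_{e_k}.
$$

Put $\tau=|R_{f_l}|$. Lemma 4.2 supplies $\theta$ with $|\theta|\le2\kappa-1$ and $|P_e-\theta\tau|\le\tau/8$. Let $z$ be an integer nearest to $4\theta$, so that $|z|\le8\kappa$ and $|4P_e-z\tau|\le\tau$. Define $Q_e=4c_e+z\tau$, without evaluating it. Then

$$
|4R_e-Q_e|\le\tau. \tag{3}
$$

Assign $e$ to the class $(l,z)$. There are at most $s(16\kappa+1)$ classes.

*Stage 3: search each class.* Within a class, $z$ and $\tau$ are fixed, so the $Q_e$ are ordered as the $c_e$ are. Each $c_e$ is a signed sum of at most $4\kappa$ members of the list, so the sign of $c_e-c_{e'}$ is in the table. The class can therefore be sorted by bookkeeping.

Locate $-\tau$ and $\tau$ among its values $Q_e$ by binary search. Each of the $O(\log(2|E|))$ probes evaluates one $Q_e$, in $O(\kappa)$ operations. Declare $R_e>0$ if $Q_e>\tau$, declare $R_e<0$ if $Q_e<-\tau$, and declare $R_e=0$ if $Q_e=\tau=0$. By (3) these declarations are correct.

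Now let $e$ be covered. Its sampled predecessors form an initial segment of $f_1,\dots,f_s$ that spans it. Hence $f_l$ precedes $e$, and $|R_e|\ge\tau$. If $\tau=0$, one of the three declarations applies. If $\tau>0$, then (3) gives $|Q_e|\ge3\tau>\tau$. In both cases $e$ is decided.

A round costs $O(\rho\log\rho+\rho\kappa^2\log(2|E|))$ arithmetic operations, and Lemma 4.1 bounds the number of rounds. ∎

The cost depends only logarithmically on the number of old values, and the list is not modified. This has a consequence outside octagons.

**Corollary 4.1** *A real $n\times n$ matrix $M$ can be preprocessed with $n^2\log^{O(1)}n$ expected arithmetic operations so that, for any vector $v$ given later, the min-plus product $(\min_j(M_{ij}+v_j))_i$ takes $n\log^{O(1)}n$ expected arithmetic operations. The algorithm is Las Vegas, with quasi-polynomial bookkeeping.*

## 5 Incremental Closure

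Lemma 4.4 compares a new sheet with a prepared collection, but the new sheet must then join the collection. Following [4], we divide the sheets into consecutive *blocks*, whose sizes are the powers of two in the binary expansion of their number, oldest and largest first. The finite vector components in each block are kept $8\kappa$-known. Sums that mix different blocks are never tabulated.

```
function AddSheet(u, v)
  for each block B
    E ← one edge (i, j), of weight u'_i + v'_j, for each sheet (u', v') of B
        and each position where both sheets are finite
    record the signs of all residuals of E                    (Lemma 4.4)
  append (u, v) as a block of size one
  while the last two blocks have equal size, merge them
  make the last block 8κ-known                                (Lemma 4.3)
```

**Fig. 1** Adding a sheet

After each call, the order of any two sheets at any position is on record. The minima over sheets in (1) and (2), the consistency check and all pointwise operations then merely select sheet names.

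**Theorem 5.1** (Cost of a run) *Let $\kappa$ be an integer with $2\le\kappa\le\lceil\log_2 4n\rceil$. Over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, a Las Vegas algorithm executes any run of $T$ operations on $K$ registers with expected*

$$
O\big(T\,n^{1+1/\kappa}\log^5(nK)\big)
$$

*arithmetic operations and $T(nK)^{O(\kappa)}$ expected bookkeeping. After every operation, each finite entry is held as a sum of two stored numbers. Pointwise operations use no arithmetic. The run may be chosen adaptively.*

For $K=n^{O(1)}$, the largest $\kappa$ gives $O(n\log^5n)$ operations per step. A constant $\kappa>1/\varepsilon$ gives $O(n^{1+\varepsilon})$ operations per step with polynomial bookkeeping.

## 6 Lower Bounds

### 6.1 Incremental Closure Alone

If each entry is a single stored number, a constraint that creates $\Theta(n^2)$ new values costs $\Theta(n^2)$ operations. A second summand saves almost a factor of $n$. It might conceivably save more, because summands can be shared between different steps. The next theorem rules this out.

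**Theorem 6.1** *For $n=4r$, there is a sequence of $3r^2$ constraints with real constants which has the following property. Any algorithm that holds each finite entry of the closed DBM as a sum of two stored numbers, after every insertion, performs $\Omega(n^3)$ arithmetic operations in total. This is $\Omega(n)$ per constraint.*

### 6.2 Runs with Joins

Closure takes minima and join takes maxima. Together they can compute $\Theta(n)$ absolute values in a constant number of steps, and so extract one bit from each of $\Theta(n)$ numbers.

**Theorem 6.2** *Let $n\ge5$ and $T\ge8n$, and let the numbers be $\mathbb Q$ or $\mathbb R$. There is a fixed sequence of at most $T$ insertions, copies, joins, forgets and one final inclusion test, on three registers, with the following property. Every Las Vegas algorithm for answering the test makes $\Omega(nT)$ expected comparisons for some choice of the constants. This holds even if the entire run is given in advance and all other operations are free.*

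Thus, over $\mathbb Q$ or $\mathbb R$ and with between three and polynomially many registers, the amortised arithmetic cost of the domain is $n$ up to logarithmic factors.

## 7 Reducing the Bookkeeping

The tables of Lemma 4.3 are large. For incremental closure on one DBM, Fredman's device of comparing differences [8] achieves part of the saving without them.

**Proposition 7.1** *Starting from $\top$, incremental closure, strong closure or tight closure of a single DBM can be performed deterministically with $O(n^{5/3}\log n)$ arithmetic operations and $O(n^2\log n)$ bookkeeping per constraint, both amortised. Each finite entry is held as a sum of two stored numbers.*

If the numbers are rationals whose digits can be inspected, the tables can instead be replaced by fingerprints. The next result therefore leaves the model of Section 3.2 and counts all work.

**Theorem 7.1** *Suppose bounds $T$ and $L$ are given such that a run has at most $T$ operations, and all its constants and finite entries are rationals with numerators and denominators of at most $L$ bits. On a word RAM, a Monte Carlo algorithm executes each operation in time*

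$$
(n^2+nL)\log^{O(1)}(nLT),
$$

*holding each finite entry as a sum of two stored rationals. The whole run is correct with probability at least $1-1/n$. Operations may depend on earlier answers, but not otherwise on the random choices.*

Long entries arise even from short inputs. Suppose a satisfiable system is built by inserting constraints whose constants are fractions of $O(\log n)$ bits. Each entry is the length of a simple path or the mean of two such lengths, so $L=O(n\log n)$, and a chain with distinct prime denominators attains this order. Ignoring logarithms, direct evaluation of (1) and (2) can then take time $n^3$, whereas Theorem 7.1 gives $n^2$.

## 8 Concluding Discussion

The quadratic min count of incremental closure is the price of treating each call in isolation. Over a whole run, near-linear amortised arithmetic suffices for closure, strong closure and tight closure, and it pays for join, widening and inclusion as well.

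These results are asymptotic and we report no experiments. Theorem 5.1 determines the amount of arithmetic, and is not a faster implementation. Two questions remain open. One is whether near-linear arithmetic and near-quadratic bookkeeping can be achieved together without inspecting digits. The other is whether runs without joins can be executed online with $o(n)$ amortised comparisons when additions are free, which neither lower bound excludes.

## A Proof Appendix

### A.1 Proofs for Incremental Comparison

*Proof (for Lemma 4.1).* Let $p=2\rho/|U|$. Whether an item is covered depends only on the coins of its predecessors, so it is independent of whether the item is sampled. Take the sampled uncovered items in order. None is spanned by the earlier ones, so there are at most $\rho$ of them. Hence the expected number of uncovered items is at most $\rho/p=|U|/2$.

By Markov's inequality, the round is abandoned with probability at most $1/4$. The expected number of items left undecided is therefore at most $3|U|/4$. The probability that any item remains after $j$ rounds is at most $\min(1,(3/4)^j|E|)$. Summing over $j$ gives the claim. ∎

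*Proof (for Lemma 4.2).* Find the signs and absolute values, and sort. For each $k<s$ with $y_k\ne0$, compute a dyadic $r_k\in[0,1]$ within $1/(8s^2)$ of $|y_k|/|y_{k+1}|$. Binary long division does this with $O(\log 2s)$ doublings, comparisons and subtractions. The digits of $r_k$ are outcomes of comparisons, so they are available to bookkeeping.

For $k\le l$, put $\theta_{kl}=0$ if $y_k=0$, and $\theta_{kl}=\mathrm{sign}(y_k)\,r_k\cdots r_{l-1}$ otherwise. The error in a product of factors from $[0,1]$ is at most the sum of the errors in the factors. Hence $|\theta_{kl}|\le1$ and $\big|y_k-\theta_{kl}|y_l|\big|\le|y_l|/(8s)$. Take $\theta=\sum_k\alpha_k\theta_{kl}$. ∎

*Proof (for Lemma 4.3).* The items are the nonzero $h\in\mathbb Z^D$ with $\|h\|_1\le w$. There are at most $(2D+1)^w$ of them, and $h$ has value $h\cdot\xi$. Say that $F$ spans $h$ if $h$ is a combination of the members of $F$ with coefficients in $[-1,1]$.

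Consider a sequence of $r$ items, none spanned by earlier ones. Its subset sums are distinct vectors: otherwise the last item in the symmetric difference of two subsets with equal sums would be spanned. Hence $2^r\le(2rw+1)^D$, and the rank is at most some $\rho=O(D\log(Dw))$.

In a round, evaluate the sample, at $O(w)$ operations per item, and apply Lemma 4.2. For each undecided $h$ that the sample spans, use linear programming to find the least $l$ such that the first $l$ sampled items span $h$, together with the coefficients. This is bookkeeping, since it does not involve $\xi$. We obtain $\theta$ with $\big|h\cdot\xi-\theta|y_l|\big|\le|y_l|/8$.

If $y_l=0$, then $h\cdot\xi=0$. If $y_l\ne0$ and $|\theta|>1/8$, then $h\cdot\xi$ has the sign of $\theta$. A covered $h$ satisfies $|h\cdot\xi|\ge|y_l|$, so either $y_l=0$ or $|\theta|\ge7/8$, and it is decided.

A round costs $O(\rho(w+\log\rho))$ operations. By Lemma 4.1, $O(w\log D)$ rounds are expected. ∎

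*Proof (for Corollary 4.1).* Take $\kappa=\lceil\log_2 4n\rceil$ and make the entries of $M$ an $8\kappa$-known list. Given $v$, let all positions be candidates. In each row $i$ that still has candidates, choose one uniformly, say $j$, and put $u_i=M_{ij}+v_j$. Apply Lemma 4.4 to $(u,-v)$, and retain the candidates with negative residual.

The expected number of candidates at least halves, so $O(\log n)$ repetitions are expected. When row $i$ has no candidates left, $u_i$ is its minimum. ∎

### A.2 Proofs for Incremental Closure

*Proof (for Theorem 5.1).* Begin with a sheet that is zero everywhere and one that is infinite everywhere. These represent $\top$. We maintain the invariant that every entry names a sheet with the correct value at its position, and that all comparisons between sheets at a common position are on record. AddSheet preserves the second part, since comparisons with $\infty$ are bookkeeping.

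A closure step reads $O(n)$ entries and computes at most three sheets. For (1) these are $(p,\mathbf m_{b\,\cdot})$ and $(q,\mathbf m_{\bar a\,\cdot})$. For (2) the sheet is $((h_i)_i,(h_{\bar\jmath})_j)$, and for a pivot it is $(\mathbf m_{\cdot\,k},\mathbf m_{k\,\cdot})$. After each call of AddSheet, the minimum is taken by consulting the record.

A row $i$ with arbitrary contents $v$ is represented by the sheet $(u,v)$ in which $u_i=0$ and $u$ is infinite elsewhere. Columns are symmetric. So an assignment needs four sheets. Pointwise operations only consult the record, as does the consistency check, which compares the diagonal with the zero sheet.

Divide the run into epochs, each containing $nK$ closure steps and assignments in total. At the end of an epoch, evaluate all $4n^2K$ entries and discard the sheets. Then enter the two initial sheets and the $2nK$ rows afresh. Charge this to the epoch just finished. An epoch has $O(nK)$ sheets, and the whole run makes $O(T)$ calls of AddSheet and $O(nT)$ other arithmetic operations.

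Put $\lambda=\log_2(nK)$, so that $\kappa=O(\lambda)$. A call of AddSheet applies Lemma 4.4 to $O(\lambda)$ blocks, each with $O(n^3K)$ edges. This costs $O(\kappa^2n^{1+1/\kappa}\lambda^3)$ operations in expectation.

A block of $B$ sheets has at most $4nB$ numbers, so Lemma 4.3 prepares it with $O(nB\lambda^4)$ expected operations. Each sheet belongs to $O(\lambda)$ prepared blocks during its epoch, because their sizes increase through powers of two. Preparation thus costs $O(n\lambda^5)$ per sheet.

Both terms are $O(n^{1+1/\kappa}\lambda^5)$, and the bookkeeping per call is $(nK)^{O(\kappa)}$. Each lemma holds for arbitrary inputs and uses fresh coins. Its bound therefore holds conditionally on the past, which covers adaptive runs. ∎

### A.3 Proofs for the Lower Bounds

*Proof (for Theorem 6.1).* Use variables $x_i,a_k,b_l,y_j$, with all indices in $\{1,\dots,r\}$. First insert all the constraints $x_i-a_k\le A_{ik}$ and $b_l-y_j\le B_{lj}$, with constants in $(0,1)$. Then insert all the constraints $a_k-b_l\le d_{kl}$, each $d_{kl}$ being more than 2 below the previous one. Choose the $3r^2$ constants to be linearly independent over $\mathbb Q$.

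Just after $d_{kl}$ is inserted, the entry for $x_i-y_j$ is $A_{ik}+d_{kl}+B_{lj}$. So each of these $r^4$ distinct values is a sum of two numbers that are stored at some time. Put $C=256$ and $\Delta=24C^2r$. We show that more than $r^4/\Delta$ numbers are stored. This suffices, since only $3r^2+1$ numbers are available without arithmetic.

Suppose not. Form a bipartite graph with a copy of the stored numbers on each side, and with one edge for each of the $r^4$ values, joining its two summands. The graph is simple, since the values are distinct. Split vertices into copies so that all degrees are at most $\Delta$. This adds at most $2r^4/\Delta$ vertices, leaving at most $4r^4/\Delta$ in all.

Call the three constants in the value of an edge its *colours*. A colour occurs on $r^2$ edges, and two distinct colours occur together on at most $r$ edges. Call a colour *heavy* at a vertex if it occurs on more than $\Delta/C$ edges there.

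At each vertex, at most $C$ colours of each of the three kinds are heavy. So at most $3C^2r$ of its edges have two colours that are heavy there. Summing over the vertices gives at most $12C^2r^5/\Delta=r^4/2$ such edges. Every other edge has at most one heavy colour at each end, and hence has a colour that is heavy at neither end. Call these edges *good*, and fix such a colour for each.

Keep each vertex independently with probability $p=C/(8\Delta)$. An edge *survives* if both its ends are kept. Given that a good edge survives, the expected number of other survivors bearing its fixed colour is at most

$$
2p\,\Delta/C+p^2r^2\le\tfrac14+\tfrac14 .
$$

Here the first term counts edges that share an end with it, and the second counts the rest. So, in expectation, at least $p^2r^4/4$ survivors have a colour that no other survivor has.

The values of these survivors are linearly independent over $\mathbb Q$, and they lie in the span of the kept numbers. They are therefore no more numerous than the kept vertices. Taking expectations gives $p^2r^4/4\le4pr^4/\Delta$, that is, $C\le128$. This is a contradiction. ∎

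*Proof (for Theorem 6.2).* Let $r=n-4$ and $S=\lfloor(T-4r-1)/8\rfloor$, so that $rS=\Omega(nT)$. Use variables $x_1,\dots,x_r,a,b,a',b'$. Let $O(\xi;a,b)$ denote the system

$$
x_i-a\le\xi_i,\qquad x_i-b\le-\xi_i\qquad(1\le i\le r).
$$

Build it in the first register with $2r$ insertions. For a constant $c$, consider the following eight operations.

1. Insert $a-b'\le c$ and $b-b'\le c$. The bound on $x_i-b'$ becomes $c-|\xi_i|$.
2. Copy the result to the second register.
3. Insert $a-a'\le-c$ in the first register and $b-a'\le-c$ in the second. Their bounds on $x_i-a'$ become $\xi_i-c$ and $-\xi_i-c$ respectively.
4. Join the two registers into the first. The bound on $x_i-a'$ becomes $|\xi_i|-c$.
5. Forget $a$ and forget $b$.

No other finite bound between distinct remaining variables arises. There are no unary bounds, so strengthening has no effect. The result is $O(\xi';a',b')$, where $\xi'_i=|\xi_i|-c$.

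Repeat this $S$ times, exchanging the roles of the two pairs of variables, with $c=2^{S-1},\dots,2,1$. Finally, build $O(0;\cdot,\cdot)$ on the current pair in the third register, and test whether the first register is included in it. This makes $8S+4r+1\le T$ operations.

The test succeeds exactly when all $r$ final values are zero. By induction on $k$, a value is sent to zero by the last $k\ge1$ repetitions exactly when it is an odd integer in $(-2^k,2^k)$. So the test succeeds for exactly $2^{rS}$ vectors $\xi$.

Fix the coins of the algorithm. Along a given sequence of comparison outcomes, every computed number is an affine function of $\xi$. The inputs that produce this sequence therefore form a convex set. If two accepted inputs shared a sequence, infinitely many points between them would be accepted, which is impossible.

The accepted inputs thus reach distinct leaves of a ternary tree, and their average depth is at least $rS\log_3 2$. Averaging over the coins gives an input whose expected cost is at least this large. ∎

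### A.4 Proofs for Reducing the Bookkeeping

*Proof (for Proposition 7.1).* Comparisons with $\infty$ are bookkeeping, so infinite values are omitted from the lists below. Sorted lists record ties.

Divide the columns into groups of at most $g=\lceil n^{1/3}\rceil$, with $O(n/g)$ groups in all. Divide the insertions into phases of length $B=\lceil n^{2/3}\rceil$. At the start of a phase, evaluate the current matrix $M$. For each pair $j,j'$ of columns in a group, sort the differences $M_{ij}-M_{ij'}$ over $i$. This costs $O(n^2g\log n)$, charged to the previous phase. For the first phase the lists are empty.

During a phase, every entry names either $M$ or one of $O(B)$ recent sheets. A new sheet $(u,v)$ is compared with these as follows.

For each recent sheet $(u',v')$, sort the numbers $u_i-u'_i$ together with the numbers $v'_j-v_j$. The comparison of the two sheets at $(i,j)$ is then a comparison of ranks. This costs $O(Bn\log n)$ in total.

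For $M$, locate $v_j-v_{j'}$ in the list of each pair $j,j'$, at a total cost of $O(ng\log n)$. Ranks now decide how $M_{ij}-v_j$ compares with $M_{ij'}-v_{j'}$. For each row $i$ and each group, sort the values $M_{ij}-v_j$ by bookkeeping, and locate $u_i$ among them by binary search. This takes $O((n^2/g)\log n)$ arithmetic and $O(n^2\log n)$ bookkeeping in total.

An insertion has at most three sheets, and the diagonal can be checked directly. The amortised arithmetic is

$$
O\big((n^2g/B+Bn+ng+n^2/g)\log n\big)=O(n^{5/3}\log n).\qquad∎
$$

*Proof (for Theorem 7.1).* Use sheets as in Theorem 5.1, but without blocks, epochs or a record of comparisons. An operation creates $O(n)$ rationals of $O(L)$ bits, each in time $L\log^{O(1)}(2L)$ by fast arithmetic. It then needs $O(n^2)$ signs of expressions $\sigma=y_1+y_2-y_3-y_4$ in stored numbers. Enlarge $L$ by a constant factor so that all stored numerators and denominators are below $2^L$ in absolute value.

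Choose one random prime $\pi\le(nLT)^c$, for a sufficiently large constant $c$. When a number $y$ is stored, tabulate $\lfloor2^ky\rfloor\bmod\pi$ for $-L\le k\le4L+2$. One division yields $\lfloor2^{4L+2}y\rfloor$. Its digits are the bits $\lfloor2^{k+1}y\rfloor-2\lfloor2^ky\rfloor$, from which the residues follow in $O(L)$ modular steps.

To find the sign of $\sigma$, put

$$
\delta_k=\lfloor2^ky_1\rfloor+\lfloor2^ky_2\rfloor-\lfloor2^ky_3\rfloor-\lfloor2^ky_4\rfloor .
$$

Then $|\delta_k-2^k\sigma|<2$ and $|\delta_{k+1}-2\delta_k|\le2$. Call $k$ *small* if $|\delta_k|\le2$. The index $-L$ is small, since each floor is then $0$ or $-1$. A nonzero $\sigma$ exceeds $2^{-4L}$ in absolute value, so $4L+2$ is small exactly when $\sigma=0$.

If $\sigma\ne0$, bisection finds a small $k$ such that $k+1$ is not small. Then $3\le|\delta_{k+1}|\le6$, and $\sigma$ has the sign of $\delta_{k+1}$. The sign of $\sigma$ is thus found by $O(\log L)$ tests of the form $\delta_k=z$ with $|z|\le6$. Perform these tests modulo $\pi$.

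Consider the error-free execution, which does not depend on $\pi$. It makes $O(Tn^2\log L)$ tests. The real execution departs from it only if $\pi$ divides one of the corresponding nonzero integers $\delta_k-z$. Each of these has $O(L)$ prime divisors. By the prime number theorem, the probability of this is at most $1/n$ when $c$ is large enough. ∎
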